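# The Critical Speed of Decentralized Dynamic ADMM

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies the decentralized alternating direction method of multipliers (ADMM) when each of $n$ agents can move at most a distance $\rho$ per step. Ling and Ribeiro proposed and simulated this variant. We determine how large $\rho$ must be. For static, real-valued convex objectives whose sum has a minimizer, every $\rho>0$ gives convergence. For smooth, $m$-strongly convex objectives whose gradients drift by at most $m\sigma$ per step, the optimum moves at speed at most $\sigma$, and the steady state error is uniformly bounded whenever $\rho>(1/2+\sqrt{n/8})\sigma$. In dimension two or more, this threshold is exact in the worst case over networks, edge penalties and initial states. Dense random networks with small penalties attain it asymptotically, even when all agents have the same objective. In contrast, $\rho>\sqrt3\,\sigma$ suffices on every path and cycle with a common penalty. If only the drifts of the optimum and the optimal gradients are bounded, and the curvature may vary, no finite speed suffices on any network. Enforcing the limit outside the ADMM iteration restores tracking for every $\rho>\sigma$.**

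***Index Terms*—ADMM, decentralized multi-agent system, dynamic optimization, speed limit, windup.**

## I. Introduction

A network of $n$ agents seeks, at each time $k$, the solution $\tilde x^*(k)\in\mathbb R^p$ of

$$\min\ \sum_{i=1}^n f_i^k(\tilde x),\tag{1}$$

where only agent $i$ observes the convex function $f_i^k$. Each agent holds an estimate $x_i(k)$ and communicates with its neighbors once per step. We require

$$\|x_i(k)-x_i(k-1)\|\le\rho.\tag{2}$$

This constraint is unavoidable when the estimate is the position of a robot or the setting of a ramp-limited device. It also arises as a trust region. If the optimum moves at speed $\sigma$, how fast must the agents be?

Ling and Ribeiro [1] proved that without (2), one ADMM iteration per step tracks a smooth, strongly convex problem. Their error bound improves with the conditioning of the network. In their fourth experiment they inserted (2) into the local subproblems and saw similar performance. They pointed out that this case is difficult because each feasible set depends on the previous inexact iterate.

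Later tracking analyses cover varying curvature [2], externally given constraint sets [3], and other iterations [4]. They do not address this feedback. For static problems, bounded control protocols converge in continuous time [5], and in discrete time for quadratic objectives and suitably chosen gains [6]. Trust-region proximal methods have been analyzed for minimizing a single function [7]. It is classical that a saturated actuator can wind up an integrator [8], here the multiplier. We know of no earlier result giving the speed that the iteration of [1] needs.

We first derive an energy identity for this iteration (Section II). It is a nonsmooth counterpart of the dual descent property that Laude and Patrinos use for the anisotropic proximal point algorithm [9], and of the monotone ADMM residual of He and Yuan [10]. We then show that the required speed has three regimes (Section III):

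- For static, real-valued convex problems with a solution, any positive speed suffices (Theorem 1).
- For smooth, strongly convex problems with slowly varying gradients, we bound the critical ratio $\rho/\sigma$ using harmonic functions on the network (Theorems 2 and 3). For $p\ge2$ its worst-case value is exactly $1/2+\sqrt{n/8}$ (Theorem 4).
- Under the weaker drift hypothesis of [1], with any condition number above one, no speed suffices (Theorem 5).

A simple rearrangement removes both obstructions (Proposition 2). Examples show that a well connected network can need far more speed than a path (Section IV). Open questions close the paper (Section V). Our negative results concern the worst case and do not contradict the simulation in [1].

*Notation:* For a stacked vector $u=[u_1;\dots;u_n]$, $\|u\|$ is the Euclidean norm, $\|u\|_1=\sum_i\|u_i\|$, $\bar u=\frac1n\sum_i u_i$, and $\|u\|_A^2=\langle u,Au\rangle$. Matrices of size $n\times n$ act blockwise. We write $\Delta u(k)=u(k)-u(k-1)$ and often omit the argument $k$.

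## II. Problem Formulation and Algorithm Design

A *network* is a connected undirected graph on $n\ge2$ agents with edge penalties $c_{ij}=c_{ji}>0$. The setting of [1] has a *common penalty* $c_{ij}=c$. Let $\mathcal N_i$ be the neighbors of $i$. The signed and unsigned Laplacians are

$$(Lx)_i=\sum_{j\in\mathcal N_i}c_{ij}(x_i-x_j),\qquad (Ux)_i=\sum_{j\in\mathcal N_i}c_{ij}(x_i+x_j).$$

Both are positive semidefinite, and $L+U$ is positive definite. Every proper principal submatrix of $L$ is invertible.

**Algorithm 1: Speed-limited dynamic ADMM at agent $i$** [1, Sec. IV, Case 4]

**Require:** Any $x(0)$, and multipliers with $\sum_i\phi_i(0)=0$.

For $k=1,2,\dots$:

1. Observe $f_i^k$ and compute
$$x_i(k)=\arg\min_{\|z-x_i(k-1)\|\le\rho}\ f_i^k(z)+\langle\phi_i(k-1),z\rangle+\sum_{j\in\mathcal N_i}c_{ij}\Big\|z-\frac{x_i(k-1)+x_j(k-1)}2\Big\|^2 .$$
2. Exchange estimates with neighbors and set $\phi_i(k)=\phi_i(k-1)+(Lx(k))_i$.

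The condition $\sum_i\phi_i=0$ is preserved. Let $v=\Delta x$ be the velocity. Given Step 2, Step 1 holds if and only if there are $g_i\in\partial f_i^k(x_i)$ and $\nu_i\in\mathbb R^p$ such that

$$g+\phi+Uv+\nu=0,\tag{3}$$

$$\|v_i\|\le\rho,\qquad\langle\nu_i,v_i\rangle=\rho\|\nu_i\|.\tag{4}$$

Thus $\nu_i$ is a nonnegative multiple of $v_i$ that vanishes below full speed. Its size measures the windup at agent $i$. The subproblems have unique solutions, so any sequence satisfying (3), (4) and Step 2 is the output of Algorithm 1.

Put $d=\Delta g$ and $r=Lx$. Taking differences gives, for $k\ge2$,

$$d+r+U\Delta v+\Delta\nu=0,\qquad\Delta r=Lv.\tag{5}$$

**Proposition 1:** Define the energy

$$E(k)=\tfrac12\|x\|_L^2+\tfrac12\|v\|_U^2+\rho\|\nu\|_1$$

and the nonnegative numbers $B_i(k)=\rho\|\nu_i(k-1)\|-\langle v_i(k),\nu_i(k-1)\rangle$. For $k\ge2$,

$$\Delta E=-\langle v,d\rangle-\tfrac12\|v\|_L^2-\tfrac12\|\Delta v\|_U^2-\sum_iB_i.\tag{6}$$

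*Proof:* Take the inner product of the first equation in (5) with $v$, and use

$$\langle v,Lx\rangle=\tfrac12\Delta\|x\|_L^2+\tfrac12\|v\|_L^2,\qquad \langle v,U\Delta v\rangle=\tfrac12\Delta\|v\|_U^2+\tfrac12\|\Delta v\|_U^2,$$

together with $\langle v_i,\Delta\nu_i\rangle=\rho\,\Delta\|\nu_i\|+B_i$. ∎

## III. Convergence Analysis

### A. Static Objectives

For static objectives, (6) makes the energy nonincreasing. Bounded energy does not by itself bound the estimates or the multipliers. Convergence nevertheless requires no smoothness, strong convexity or tuning.

**Theorem 1:** Let $f_i^k=f_i$ and assume one of the following.

(a) Every $f_i$ is real-valued and convex, and $\sum_if_i$ has a minimizer.

(b) Every $f_i$ is closed, proper and convex, $x_i(0)\in\operatorname{dom}f_i$, at least one domain is bounded, and $0\in\sum_i\partial f_i(\tilde x)$ for some $\tilde x$.

Then, for every network and every $\rho>0$, the speed limit is active at only finitely many steps, and all $x_i(k)$ converge to a common minimizer.

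*Proof:* See Appendix A. ∎

### B. Slowly Varying Gradients

The tracking error is $e(k)=\max_i\|x_i(k)-\tilde x^*(k)\|$. Fix $0<m\le M$ and $\sigma>0$.

**Assumption 1 (Curvature):** Every $f_i^k$ is $m$-strongly convex and has an $M$-Lipschitz gradient.

**Assumption 2 (Gradient Drift):** For all $i$, $k$ and $z$, $\|\nabla f_i^k(z)-\nabla f_i^{k-1}(z)\|\le m\sigma$.

For example, $f_i^k(z)=\frac m2\|z-y_i(k)\|^2$ qualifies when the target $y_i$ has speed at most $\sigma$. The two assumptions imply, with $\xi=(M+m)\sigma$,

$$\|\Delta\tilde x^*(k)\|\le\sigma,\qquad\|\nabla f_i^k(\tilde x^*(k))-\nabla f_i^{k-1}(\tilde x^*(k-1))\|\le\xi.\tag{7}$$

For $\rho=\infty$ and a common penalty, Assumption 1 and (7) give $\limsup e(k)\le C(\sigma+\xi)$, where $C$ depends only on the network, $m$ and $M$ [1, Theorem 3]. We ask when a uniform bound survives the speed limit.

Define the *critical ratio* $\theta^*$ of a network as the infimum of all $\theta$ with this property: whenever $\rho>\theta\sigma$, $\limsup e(k)$ is bounded uniformly over initial states and over objectives satisfying Assumptions 1 and 2. A target moving along a line shows that $\theta^*\ge1$.

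Call $u\in(\mathbb R^p)^n$ a *saturated field* if there is a nonempty set $S$ of agents with $\|u_i\|=1$ on $S$ and $(Lu)_i=0$ off $S$. The agents in $S$ move at full speed, and the others average their neighbors' velocities. These fields form a compact set. Define

$$\theta_+=\max_{u\text{ saturated}}\ \frac{\|u\|_1}{\|u\|^2+\|u\|_L^2/(2m)}.\tag{8}$$

**Theorem 2:** Let Assumptions 1 and 2 hold and let $\rho>\theta_+\sigma$. From every initial state,

$$\limsup_{k\to\infty}e(k)\le C\sigma,$$

where $C$ depends only on the network, $m$, $M$, $p$ and $\rho/\sigma$. Hence $\theta^*\le\theta_+$. If $\rho/\sigma$ exceeds a further constant depending only on the network, $m$ and $M$, the limit is active at only finitely many steps.

*Proof:* See Appendix B. ∎

For the converse, fix agents $s\ne t$. Their *dipole* is the vector $u\in\mathbb R^n$ with $u_s=1$, $u_t=-1$ and $(Lu)_i=0$ elsewhere. The maximum principle gives $|u_i|\le1$.

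**Theorem 3:** Let $p\ge2$, and let $u$ be a dipole with $|u_i|<1$ for $i\ne s,t$. Suppose that, for some $\epsilon\in\{-1,1\}^n$,

$$\frac\rho\sigma<\frac{\epsilon^Tu}{\|u\|^2+\|u\|_L^2/m}.\tag{9}$$

Consider objectives $f_i^k(z)=\frac m2\|z-y_i(k)\|^2$ with $\|\Delta y_i\|\le\sigma$.

(a) For every $R$ there are an initial state and targets $y_i(k)=\epsilon_iy(k)$, with $y$ moving uniformly on a circle, such that $e(k)\ge R$ for all $k$. When $\epsilon=\mathbf 1$, all agents have the same objective.

(b) There are an initial state and targets, possibly different across agents, for which $\liminf_k e(k)/k^{1/4}>0$.

*Proof:* See Appendix C. ∎

In these examples $s$ and $t$ circle each other at full speed and drag the other agents along. By (6), an agent moving at speed $w$ can draw energy $m(\sigma w-w^2)$ per step from its target. Many slow agents can therefore pay for the losses of two fast ones. Optimizing this balance gives the main result.

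**Theorem 4:** For all $n\ge2$, $p\ge2$ and $0<m\le M$, the supremum of $\theta^*$ over networks with $n$ agents is

$$\theta_n=\frac12+\sqrt{\frac n8}.\tag{10}$$

If $n=8l^2$ for a positive integer $l$, networks with a common penalty give the same supremum.

*Proof:* A saturated field has at least two blocks of norm one, because it is constant when $|S|=1$. Since $w-\theta w^2\le1/(4\theta)$,

$$\|u\|_1-\theta_n\|u\|^2\le2(1-\theta_n)+\frac{n-2}{4\theta_n}=0.\tag{11}$$

Theorem 2 gives $\theta^*\le\theta_n$. This settles $n=2$, where $\theta_n=1$.

For $n\ge3$, put $a=1/(2\theta_n)$. Join every agent $i\ne s,t$ to $s$ with penalty $c(1+a)$ and to $t$ with penalty $c(1-a)$. The dipole has $u_i=a$, so (11) is an equality. With $\epsilon_i=\operatorname{sign}u_i$, the right side of (9) tends to $\theta_n$ as $c\to0$.

For $n=8l^2$, split the agents other than $s,t$ into equal halves. Join one half to $s$, the other to $t$, and the two halves by an $l$-regular bipartite graph. With a common penalty, the dipole equals $\pm1/(2l+1)=\pm a$ on the halves. Again let $c\to0$. ∎

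*Remark:* Appendix C uses only the symmetry of $U$. Theorem 3 therefore also holds when $v_i(k)$ is the projection of

$$-\alpha_i\big[\nabla f_i^k(x_i(k-1))+\phi_i(k-1)+(Lx(k-1))_i\big]$$

onto the ball of radius $\rho$, with any $\alpha_i>0$. For the stated objectives this is (3) with $U=\operatorname{diag}(1/\alpha_i)-mI-L$. It includes linearized ADMM [11] and the primal-dual form of EXTRA [12] with clipped steps.

### C. Slowly Varying Solutions

The unconstrained theory needs only (7). With a speed limit, that hypothesis is never enough once the curvature may vary.

**Theorem 5:** Fix any network, any $p\ge1$, any $0<m<M$, and any finite $\rho,\sigma>0$. There are quadratic objectives satisfying Assumption 1 and (7), with $\xi=nM\sigma/2$, such that Algorithm 1 started from $x(0)=\phi(0)=0$ has

$$\|x(k)\|=O(k^{4/5}),$$

while the optimum moves along a line at speed $\sigma$. Hence $e(k)/k\to\sigma$. All local Hessians converge to $\frac{m+M}2I$.

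*Proof:* See Appendix D. ∎

### D. Removing the Windup

These failures come from placing the limit inside the multiplier loop. Suppose instead that the agents run unconstrained ADMM with a common penalty on internal variables $w_i$. Let $x_i(k)$ be the projection of $w_i(k)$ onto the ball (2).

**Proposition 2:** Let Assumption 1 hold and let $\rho>\sigma$.

(a) Assume (7) and use $f_i^k$ as the internal objectives. If $e_0$ is the steady state error of the unconstrained ADMM, then $\limsup e(k)\le e_0/\sqrt{1-\sigma^2/\rho^2}$.

(b) Under Assumption 2, use the internal objectives $\frac12\|w-a_i(k)\|^2$, where
$$a_i(k)=x_i(k-1)-\nabla f_i^k(x_i(k-1))/M.$$
Then $\limsup e(k)$ is bounded uniformly over objectives and initial states. Each agent senses only the gradient at its own position.

*Proof:* See Appendix E. ∎

## IV. Network Examples

In this section the penalty is common and $p\ge2$.

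### A. Case 1: Paths and Cycles

**Corollary 1:** On every path and cycle, for every $c>0$, $\theta^*\le\sqrt3$.

*Proof:* A saturated field is affine between consecutive members of $S$. On a segment of length $l$, this gives $\|u_j\|\ge|1-2j/l|$, and

$$\sum_{j=1}^l(1-2j/l)^2=\frac l3+\frac2{3l}.$$

On the end segments of a path the field is constant with norm one. Hence $\|u\|^2\ge n/3$, and $\|u\|_1/\|u\|^2\le\sqrt n/\|u\|\le\sqrt3$. ∎

### B. Case 2: Dense Random Networks

**Corollary 2:** Include each edge independently with fixed probability $q\in(0,1)$. With probability tending to one,

$$\theta^*\ge(1-o(1))\frac{\sqrt{2n}}{4+2qcn/m},$$

and identical objectives witness this bound. Thus $\theta^*=\Theta(\sqrt n)$ if $cn/m$ is bounded, and $\theta^*=(1+o(1))\sqrt{n/8}$ if $cn/m\to0$.

*Proof:* By Chernoff's inequality, with probability tending to one all degrees are $(1+o(1))qn$ and every two agents have at least $q^2n/2$ common neighbors.

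Fix $\eta>0$ and take $\lceil\log n\rceil$ disjoint pairs of agents. Counting only edges to agents outside these pairs, their degree differences are independent. By the central limit theorem, each is within $\eta\sqrt n$ of $2q\sqrt{2n}$ with probability bounded away from zero. Letting $\eta\to0$ slowly, with probability tending to one we find $s,t$ with

$$\deg s-\deg t=(1+o(1))\,2q\sqrt{2n}.$$

Let $u$ be their dipole and let $w$ be its oscillation off $\{s,t\}$. Each of those entries is an average over neighbors. Any two of these averages share weight at least $q^2/2$, and $s,t$ carry weight $O(1/n)$. Thus $w\le(1-q^2/2)w+O(1/n)$. It follows that $u_i=a+O(1/n)$ off $\{s,t\}$, for some $a$.

The identity $(Lu)_s+(Lu)_t=0$ gives $(1-a)\deg s-(1+a)\deg t=O(1)$. Hence $a\sim\sqrt{2/n}$, and

$$\mathbf 1^Tu\sim\sqrt{2n},\qquad\|u\|^2\to4,\qquad\|u\|_L^2=(Lu)_s-(Lu)_t\sim2cqn.$$

Apply Theorem 3 with $\epsilon=\mathbf 1$. Theorem 4 supplies the upper bound. ∎

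On these graphs the penalty that optimizes the contraction bound of [1] is $O(M/n)$. For fixed $M/m$, that choice has $\theta^*=\Theta(\sqrt n)$.

### C. Case 3: Large Penalties

**Corollary 3:** If $\lambda_2$ is the smallest nonzero eigenvalue of $L$, then

$$\theta^*\le\sqrt{1+\frac n{1+\lambda_2/(2m)}}.$$

In particular, $\theta^*\to1$ as $c\to\infty$ on a fixed graph.

*Proof:* Let $Q=I+L/(2m)$. For a saturated field and $s\in S$, Cauchy–Schwarz gives $1\le(Q^{-1})_{ss}\|u\|_Q^2$. The ratio in (8) is therefore at most $\sqrt n/\|u\|_Q\le\sqrt{n(Q^{-1})_{ss}}$. Finally, $(Q^{-1})_{ss}\le1/n+1/(1+\lambda_2/(2m))$. ∎

## V. Conclusion

A speed limit does not prevent decentralized ADMM from solving the static problems of Theorem 1, but it changes what the method can track. Under Assumptions 1 and 2, with $p\ge2$, the worst-case critical ratio is $1/2+\sqrt{n/8}$. Under the drift bounds of [1] alone, with $m<M$, it is infinite.

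For an individual network, our bounds (8) and (9) need not coincide, and the exact ratio remains open. The error constant in Theorem 2 comes from compactness and is not explicit. Theorem 1 leaves open constrained problems in which every domain is unbounded.

## Appendix A: Proof of Theorem 1

Monotonicity of subgradients gives $\langle v,d\rangle\ge0$. By (6), $E$ decreases to a limit $E_\infty$, and $\|v\|_L^2$ and $\|\Delta v\|_U^2$ are summable. Since $L+U\succ0$, we have $\Delta v\to0$. Also, $\pi:=Uv+\nu$ is bounded, and $\|x-\mathbf 1\otimes\bar x\|\le b$ for some $b>0$.

*Fact 1: $v\to0$.*

In case (b), $x$ is bounded. For fixed $J$ we have $Jv(k)=x(k+J)-x(k)+o(1)$. Letting $k\to\infty$ and then $J\to\infty$ proves the claim.

In case (a), choose subgradients that sum to zero at a minimizer. Translate that minimizer to zero and absorb these subgradients into $\phi$. We may then assume $f(x):=\sum_if_i(x_i)\ge f(0)=0$. Below, $C$ denotes constants independent of time.

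Convexity gives $\langle g,x\rangle\ge\langle g,z\rangle-f(z)$ for every $z$. Since $f$ is bounded on the ball of radius $b+1$, it follows that $\langle g,x\rangle\ge(b+1)\|g\|-C$. Moreover $|\langle\phi,x\rangle|\le b\|\phi\|$ and $g=-\phi-\pi$. Therefore

$$\langle\pi,x\rangle\le C-\|\phi\|.\tag{12}$$

Write $\nu_i=\tau_iv_i$, where $0\le\tau_i\le E(1)/\rho^2$. Then

$$\sum_i\pi_i=\sum_i\Big(\tau_i+2\sum_{j\in\mathcal N_i}c_{ij}\Big)v_i=T(k)\bar v+O(\|v\|_L),$$

with $T(k)$ between two positive constants. Also $\langle\pi,x\rangle=\langle\sum_i\pi_i,\bar x\rangle+O(1)$ and $\Delta\|\bar x\|^2\le2\langle\bar v,\bar x\rangle$. Hence (12) yields

$$\Delta\|\bar x\|^2+\|\phi\|/C\le C+C\|v\|_L\|\bar x\|.$$

Sum over $k\le K$. Square summability gives $\sum_{k\le K}\|v\|_L=O(\sqrt K)$. We obtain first $\max_{k\le K}\|\bar x\|=O(\sqrt K)$, and then

$$\sum_{k\le K}\|\phi(k)\|=O(K).\tag{13}$$

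Since $\Delta r=Lv\to0$, for fixed $J$ we have $Jr(k)=\phi(k+J)-\phi(k)+o(1)$. Averaging, using (13), and letting $J\to\infty$ gives $\sum_{k\le K}\|r(k)\|=o(K)$.

Now put $\ell=f(x)+\langle\phi,x\rangle$. By convexity, (3) and (4),

$$\Delta\ell\le\langle g+\phi,v\rangle+\langle r,x(k-1)\rangle\le-\|v\|_U^2-\rho\|\nu\|_1+b\|r\|\le-E+\tfrac32b\|r\|.$$

Thus $-b\|\phi(K)\|\le\ell(K)\le-KE_\infty+o(K)$. If $E_\infty>0$, then $\|\phi(K)\|$ grows at least linearly, contradicting (13). So $E_\infty=0$. Both $\|v\|_U$ and $\|v\|_L$ tend to zero, which proves Fact 1.

*Fact 2: The estimates converge.*

By Fact 1 the limit is eventually inactive, and the usual ADMM argument applies. Call $(x^\circ,\phi^\circ)$ optimal if $Lx^\circ=0$, $\sum_i\phi_i^\circ=0$ and $-\phi_i^\circ\in\partial f_i(x_i^\circ)$. Such a pair exists. With $L^\dagger$ the pseudoinverse, set

$$W=\|x-x^\circ\|_U^2+\|\phi-\phi^\circ\|_{L^\dagger}^2.$$

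When $\nu=0$, monotonicity and (3) give $\langle\phi-\phi^\circ,x\rangle+\langle Uv,x-x^\circ\rangle\le0$. Since $\Delta\phi=Lx$, this implies $\Delta W\le-\|x\|_L^2$.

Thus $Lx\to0$ and $(x,\phi)$ is bounded. By (3) and closedness of the subdifferentials, every cluster point is optimal. Taking one as $(x^\circ,\phi^\circ)$ gives $W\to0$, and hence $x\to x^\circ$. ∎

## Appendix B: Proof of Theorem 2

Assumptions 1 and 2 give

$$\|d_i\|\le M\|v_i\|+m\sigma.\tag{14}$$

For $a<b$, with sums over $a<k\le b$, they also give

$$\Big\langle\sum d,\sum v\Big\rangle\ge m\Big\|\sum v\Big\|^2-m\sigma(b-a)\Big\|\sum v\Big\|_1.\tag{15}$$

In particular, (6) implies

$$\Delta E\le\tfrac m2(n\sigma^2-\|v\|^2).\tag{16}$$

We examine what remains of the dynamics as the energy tends to infinity. A *limit trajectory* has a nonempty set $S$ of *frozen* agents. It consists of sequences $v(k)$ for $k\ge0$, $d(k)$ for $k\ge1$, and $(\nu_i(k),r_i(k))$ for $k\ge0$ and $i\notin S$, with these properties:

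1. All $\|v_i\|\le\rho$, and (14) and (15) hold.
2. The $i$th blocks of (4) and (5) hold for $i\notin S$.
3. For $i\in S$, $v_i(k)$ converges to a vector of norm $\rho$.
4. $\liminf_KA(K)/K\ge0$, where
$$A(K)=\sum_{k=1}^K\Big[-\langle v,d\rangle-\tfrac12\|v\|_L^2-\tfrac12\|\Delta v\|_U^2-\sum_{i\notin S}B_i\Big].$$

A true trajectory satisfies properties 1 and 2 with $S=\emptyset$, and has $A(K)=E(K)-E(0)$ after a shift of the time origin.

*Passing to a limit.* Consider a sequence of true trajectories, or of shifts of one limit trajectory by times tending to infinity. Pass to a subsequence along which every $v(k)$ and $d(k)$ converges. Arrange also that, for each unfrozen agent, $(\nu_i(0),r_i(0))$ either converges or tends to infinity in norm.

In the first case, (5) shows that $(\nu_i(k),r_i(k))$ converges for every $k$, so property 2 persists.

In the second case, freeze the agent. Divide $(\nu_i(0),r_i(0))$ by its norm and pass to a nonzero limit $(\alpha,\beta)$. For fixed $k$, (5) bounds $\nu_i(k)-\nu_i(0)+kr_i(0)$. By (4), the limiting velocity is $\rho(\alpha-k\beta)/\|\alpha-k\beta\|$ for all but at most one $k$. This gives property 3.

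Previously frozen agents have constant velocities in the limit. Freezing an agent removes nonnegative terms $B_i$, so the new $A(K)$ is at least the limit superior of the old ones.

*Fact 1: If $\rho>\theta_+\sigma$, no limit trajectory exists.*

Suppose otherwise and take one with $|S|$ maximal. By property 4, $A(K)+K/j$ attains its minimum over $K\ge j$ at some $k_j$. Hence

$$A(k_j+K)-A(k_j)\ge-K/j\qquad(K\ge0).$$

Every limit of shifts by $k_j$ therefore satisfies property 4. Maximality forces the unfrozen pairs $(\nu_i,r_i)$ to be bounded at the times $k_j$.

Replace the trajectory by such a limit. Its frozen set is still $S$, and its frozen velocities are constant. Repeating the argument, its unfrozen pairs are bounded along some times $K_j\to\infty$.

Let $u$ equal the frozen velocities on $S$ and satisfy $(Lu)_i=0$ elsewhere. Then $u/\rho$ is a saturated field. Let $z(k)$ vanish on $S$ and solve $(Lz)_i=r_i$ off $S$. By (5), $\Delta z=v-u$. Since $v-u$ vanishes on $S$,

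$$\|v\|_L^2=\|u\|_L^2+\|v-u\|_L^2.$$

Define the relative energy

$$H=\tfrac12\|z\|_L^2+\tfrac12\|v-u\|_U^2+\sum_{i\notin S}\big(\rho\|\nu_i\|-\langle u_i,\nu_i\rangle\big).$$

Pairing the unfrozen blocks of (5) with $v-u$, as in Proposition 1, gives

$$\Delta H=-\langle v-u,d\rangle-\tfrac12\|v-u\|_L^2-\tfrac12\|\Delta v\|_U^2-\sum_{i\notin S}B_i.$$

Consequently,

$$A(K)=H(K)-H(0)-\Big\langle u,\sum_{k=1}^Kd\Big\rangle-\tfrac K2\|u\|_L^2.$$

At the times $K_j$, both $H$ and $z$ are bounded, so $\sum_{k=1}^{K_j}v=K_ju+O(1)$. Using (14) and (15),

$$\limsup_j\frac{A(K_j)}{K_j}\le m\sigma\|u\|_1-m\|u\|^2-\tfrac12\|u\|_L^2.$$

The right side is negative because $\rho>\theta_+\sigma$. This contradicts property 4.

*Fact 2: There is a $J$, uniform over true trajectories, such that $E(k)\ge J$ implies $E(k+K)\le E(k)-1$ for some $1\le K\le J$.*

Otherwise, for each $j$, some shifted true trajectory has $E(0)\ge j$ and $A(K)>-1$ for all $K\le j$. Pass to a limit. The velocities are bounded and $\|x\|_L^2=\|r\|_{L^\dagger}^2$, so at least one agent is frozen. The limit has $A(K)\ge-1$ for all $K$, contradicting Fact 1.

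*The error bound.* By (16), one step adds at most $G=mn\sigma^2/2$ to the energy. Inspect the trajectory after one step when $E<J$, and at the drop supplied by Fact 2 otherwise. The inspected energies eventually stay below $J+G$. Hence $\limsup E\le J+(J+1)G$.

This bounds the disagreement and $\sum_ig_i=-\sum_i(Uv+\nu)_i$. The inequality

$$nm\|\bar x-\tilde x^*\|\le\Big\|\sum_ig_i\Big\|+M\sum_i\|x_i-\bar x\|$$

then bounds $\limsup e$. Replacing $f_i^k(z)$ by $\sigma^{-2}f_i^k(\sigma z)$ shows that the bound is proportional to $\sigma$ for fixed $\rho/\sigma$.

*Eventual inactivity.* Let $\rho\ge2\sqrt n\,\sigma$. If $\|v(k)\|^2+\|v(k-1)\|^2\ge4n\sigma^2$, then (16) gives $E(k)\le E(k-2)-mn\sigma^2$. Otherwise $\nu(k)=\nu(k-1)=0$. Then (5) and (14) give $\|r(k)\|=O(\sigma)$, so $E(k)\le C_1\sigma^2$ with $C_1$ depending only on the network, $m$ and $M$.

It follows that eventually $E\le C_1\sigma^2$. By (16), eventually $\|v\|^2\le(n+2C_1/m)\sigma^2$. The limit is then inactive if $\rho^2$ exceeds this number. ∎

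## Appendix C: Proof of Theorem 3

Scale so that $\rho=1$, and identify a plane in $\mathbb R^p$ with $\mathbb C$. Condition (9) says

$$w_0:=\frac{\|u\|^2+\|u\|_L^2/m}{\epsilon^Tu}\in(0,\sigma).$$

*Part (a).* For real parameters $(\omega,\psi,w)$ near $(0,0,w_0)$, put $\delta=1-e^{-\mathrm i\omega}$. Define $V,F\in\mathbb C^n$ by

$$V_s=1,\quad V_t=-e^{\mathrm i\psi},\quad F=(L+m\delta I+\delta^2U)V-m\delta w\epsilon,\quad F_i=0\ \ (i\ne s,t).\tag{17}$$

For small $\omega$ these equations determine $V$ analytically. At $\omega=0$ we have $F_s=-F_t=\gamma(V_s-V_t)$, where $\gamma=(Lu)_s/2>0$. If also $\psi=0$, then $V=u$.

With a star denoting conjugate transpose, set

$$G_1=\operatorname{Im}(e^{\mathrm i\omega}V_s^*F_s),\qquad G_2=\omega^{-1}\operatorname{Im}(e^{\mathrm i\omega}V^*F).$$

The number $e^{\mathrm i\omega}\delta^2=-4\sin^2(\omega/2)$ is real, as are $V^*LV$ and $V^*UV$. Thus $G_2$ extends analytically to $\omega=0$, where

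$$G_1=\gamma\sin\psi,\qquad G_2=V^*LV+m\|V\|^2-mw\operatorname{Re}(V^*\epsilon).$$

Both vanish at $(\psi,w)=(0,w_0)$. Their Jacobian in $(\psi,w)$ is triangular, with nonzero diagonal entries $\gamma$ and $-m\epsilon^Tu$. The implicit function theorem gives analytic $\psi(\omega)$ and $w(\omega)$ with $G_1=G_2=0$.

It follows that $e^{\mathrm i\omega}V_i^*F_i$ is real for $i=s,t$. It is positive for small $\omega$, since it equals $2\gamma$ at zero. Define

$$N=-\frac F{\delta^2}=\frac{e^{\mathrm i\omega}F}{4\sin^2(\omega/2)}.$$

For $i=s,t$, $N_i$ is a positive multiple of $V_i$ and $|V_i|=1$. For the other agents, $N_i=0$ and $|V_i|<1$. Hence

$$v=Ve^{\mathrm i\omega k},\quad x=v/\delta,\quad\phi=Lx/\delta,\quad\nu=Ne^{\mathrm i\omega k},\quad y_i=\epsilon_iwe^{\mathrm i\omega k}/\delta$$

satisfy (4), $\Delta x=v$ and $\Delta\phi=Lx$. By (17) they satisfy (3) with $g_i=m(x_i-y_i)$.

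The targets have speed $w(\omega)<\sigma$ for small $\omega$. Finally, $2e(k)\ge|x_s-x_t|=|V_s-V_t|/|\delta|$, which tends to infinity as $\omega\to0$.

*Part (b).* We pass slowly through these orbits. Let $\tau=k+k_0$, $\omega_k=\tau^{-1/4}$ and $\vartheta_k=\sum_{j=0}^k\omega_j$. A subscript $k$ now denotes evaluation at $\omega_k$. Put $X_k=V_k/\delta_k$ and

$$x(k)=X_ke^{\mathrm i\vartheta_k}+\sum_{j\ge k}(X_{j+1}-X_j)e^{\mathrm i\vartheta_j},\qquad\nu(k)=N_ke^{\mathrm i\vartheta_k}.$$

Both $X$ and $1/\delta$ have simple poles at $\omega=0$. Hence $a_k=(X_{k+1}-X_k)/\delta_k$ is $O(\tau^{-1/2})$, and its differences are $O(\tau^{-3/2})$. The series equals $\sum_{j\ge k}a_j(e^{\mathrm i\vartheta_j}-e^{\mathrm i\vartheta_{j-1}})$. Summation by parts shows that it converges and is $O(\tau^{-1/2})$.

Direct subtraction gives $v(k)=V_ke^{\mathrm i\vartheta_k}$, so (4) holds. Set $\phi(0)=0$ and $\Delta\phi=Lx$. Enforce (3) by choosing the stacked targets

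$$y=x+(\phi+Uv+\nu)/m.$$

Since $N$ has a double pole, $N_k-N_{k-1}=O(\tau^{-1/2})$. Therefore (17) gives

$$m\Delta y=mv+Lx+U\Delta v+\Delta\nu=mw_k\epsilon e^{\mathrm i\vartheta_k}+O(\tau^{-1/2}).$$

For large $k_0$, every target has speed at most $\sigma$ at every step. Meanwhile $|x_s-x_t|\sim2k^{1/4}$. ∎

## Appendix D: Proof of Theorem 5

We work on a line. In higher dimensions, use the same curvatures in every direction. Let $y(k)=y_0+\sigma k$, $h_0=(m+M)/2$ and $\beta=nh_0/2$. The number $y_0$ will be large, and implied constants do not depend on it.

Fix any $s\ne t$, with dipole $u$, and let $\lambda=(Lu)_s=-(Lu)_t>0$. We prescribe

$$x(k)=a(k)\mathbf 1+b(k)u,\qquad a(0)=b(0)=0,\qquad\Delta z=\lambda b.$$

Then $\phi_s=-\phi_t=z-z(0)$, and the other multipliers vanish. Each step is one of two kinds, both obeying (2):

- An *advance* has $\Delta a=\rho$ and $\Delta b=0$.
- A *turn of sign* $\eta\in\{-1,1\}$ has $\Delta a=0$ and $\Delta b=-\eta\rho$.

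Begin with $N_0=\lceil y_0^{3/5}\rceil$ turning steps of sign $+1$. Choose $z(0)=\beta y_0+\lambda\rho N_0(N_0+1)/2$, so that $z$ decreases to $\beta y_0$ during them.

After a turn of sign $\eta$, advance until $-\eta z\ge\beta y$ first holds. Set $N'=\lceil y^{3/5}\rceil$ at that time, and turn with sign $-\eta$ until $b=\eta\rho N'$. Repeat.

*Fact 1: During a turn of sign $\eta$, $\eta z\ge\beta y-O(y^{4/5})$. During an advance, $|z|\le\beta y+O(y^{4/5})$. At all times, $\|x\|=O(y^{4/5})$.*

We show inductively that each turn ends with $\eta z=\beta y+O(y^{4/5})$. This and the claimed inequality hold for the first turn.

Suppose a turn ends in this way, with $b=-\eta\rho N$. It lasted between $N$ and $2N$ steps. In the following advance, $-\eta z-\beta y$ starts above $-3\beta y$ and increases by $\lambda\rho N-\beta\sigma\ge\lambda\rho N/2$ per step. So the advance lasts $O(y^{2/5})$ steps and overshoots by $O(y^{3/5})$. Since $z$ is monotone during the advance, the bound on $|z|$ follows.

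Between the starts of consecutive turns, $y$ changes by $O(y^{3/5})$. Hence $0\le N'-N=O(y^{1/5})$. During the next turn, the increments of $-\eta z$ are

$$\lambda\rho(N-1),\ \lambda\rho(N-2),\ \dots,\ -\lambda\rho N'.$$

Every partial sum is at least the total, which is $\frac{\lambda\rho}2[N(N-1)-N'(N'+1)]=-O(y^{4/5})$. This closes the induction. For large $y_0$, the new implied constant does not depend on the previous one.

Finally, $|b|=O(y^{3/5})$. Each advance lasts at most $O(y^{-1/5})$ times as long as the preceding turn. Therefore $a(k)=O(\sum_{j\le k}y(j)^{-1/5})=O(y^{4/5})$, proving Fact 1.

*Fact 2: Admissible objectives produce this trajectory.*

Let $f_i^k(w)=\frac12h_i(k)(w-y(k))^2+\ell_i(k)w$, where

$$\ell_s=(h_0-\beta)y+z(0),\qquad\ell_t=(h_0-\beta)y-z(0),\qquad\ell_i=h_0y\quad(i\ne s,t).$$

The $\ell_i$ sum to zero. For any positive curvatures, the optimum is thus $y$ and the optimal gradients are $\ell_i$. This gives (7) with $\xi=nM\sigma/2$.

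Define

$$\chi_i=\frac{\phi_i+\ell_i+(Uv)_i}{y-x_i}.$$

The denominator is positive for large $y_0$, and (3) reads $\nu_i=(h_i-\chi_i)(y-x_i)$. For $i\ne s,t$ we have $\chi_i=h_0+O(y^{-1/5})$. Choose $h_i=\chi_i$ for these agents.

For the remaining two,

$$\phi_s+\ell_s=h_0y+(z-\beta y),\qquad\phi_t+\ell_t=h_0y+(-z-\beta y).$$

Their velocities are always $\pm\rho$. When $v_i=\rho$, Fact 1 gives $\chi_i\le h_0+O(y^{-1/5})$, and we choose $h_i=\max\{h_0,\chi_i\}$. When $v_i=-\rho$, it gives $\chi_i\ge h_0-O(y^{-1/5})$, and we choose $h_i=\min\{h_0,\chi_i\}$.

These choices satisfy (4). Every curvature is $h_0+O(y^{-1/5})$, so it lies in $[m,M]$ for large $y_0$ and converges to $h_0$. ∎

## Appendix E: Proof of Proposition 2

Both parts use an elementary pursuit estimate. Related pursuit games with imprecise observations are studied in [13].

Suppose a point $a(k)$ has speed at most $\sigma'<\rho$, and eventually $\|w_i(k)-a(k)\|\le e'$. Put $D(k)=\|x_i(k)-a(k)\|$. If $k$ is large and $D(k)>e'$, then $x_i(k)\ne w_i(k)$. So $v_i(k)$ has length $\rho$ and points from $x_i(k)$ toward $w_i(k)$. Its angle with $a(k)-x_i(k)$ has cosine at least $\sqrt{1-e'^2/D(k)^2}$. Projecting onto the latter direction gives

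$$D(k-1)\ge D(k)-\sigma'+\rho\sqrt{1-e'^2/D(k)^2}.$$

For every $R>e'/\sqrt{1-\sigma'^2/\rho^2}$, it follows that eventually $D(k)\le\max\{R,D(k-1)-\eta\}$ for some $\eta>0$. Hence

$$\limsup D(k)\le e'/\sqrt{1-\sigma'^2/\rho^2}.\tag{18}$$

For (a), take $a=\tilde x^*$ and let $e'$ decrease to $e_0$.

For (b), the maps $z\mapsto z-\nabla f_i^k(z)/M$ are $(1-m/M)$-Lipschitz. Thus every $a_i$ has speed at most

$$\sigma'=(1-m/M)\rho+(m/M)\sigma<\rho.$$

The internal problem has optimum $\bar a$ and optimal gradients $\bar a-a_i$, whose drifts are bounded. By [1, Theorem 3] and (18), $\limsup_k\max_i\|x_i-\bar a\|\le C$ for a uniform $C$.

The average of the maps above fixes $\tilde x^*(k)$. Therefore

$$e(k)\le C+o(1)+(1-m/M)\big(e(k-1)+\sigma\big),$$

and $\limsup e(k)\le(M/m)(C+\sigma)$. ∎
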